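# The complexity of sortedness constraints, with and without holes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rusu (2015) proved that testing whether sort$(U,V)$, sort$(U,V,P)$ or keysorting$(U,V,Keys,P)$ has a support is NP-complete when the domains in both $U$ and $V$ may have holes. We determine the complexity of this test for the three constraints whenever each list of variables is required to be fixed, unrestricted, interval-valued or arbitrary. In particular, keysorting remains NP-complete when all the domains are intervals, even with a single key. On interval domains, sort$(U,V,P)$ can be tested in $O(n\log n)$ time if $P$ gives the rank of each element of $U$, but is NP-complete if $P$ gives the index in $U$ of each element of $V$. This settles the complexity of bounds$(\mathbb Z)$ and bounds$(\mathbb R)$ consistency for both constraints, which Rusu left open. We also show that sort$(U,V)$ is NP-complete with at most two values per domain.

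## 1 Introduction

A sortedness constraint states that a list $V$ of variables is obtained by sorting another list $U$. Three versions are in use. The constraint sort$(U,V)$ [12] is the basic one, sort$(U,V,P)$ [16] adds variables for the sorting permutation, and keysorting$(U,V,Keys,P)$ [4, 1] sorts tuples in a stable way. How much a solver can prune in polynomial time depends on the complexity of finding supports for these constraints.

For sort$(U,V)$ on interval domains, efficient propagation algorithms are known [3, 11]. They do not achieve bounds consistency on all the variables once $P$ is added [15]. On the negative side, Rusu [13] proved that the support test is NP-complete for all three constraints, even with pairwise disjoint domains in $U$. Her reduction uses holes in both $U$ and $V$, so it does not apply to interval domains. She left open the tractability of bounds$(\mathbb Z)$ and bounds$(\mathbb R)$ consistency for sort$(U,V,P)$ and keysorting. We know of no later answer. The closest related work is that of Bessiere et al. [2] on alldifferent with precedences, for which bounds consistency is polynomial and domain consistency is NP-hard.

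Here we extend Rusu's theorem to a dichotomy over four types of domains for each list (Theorem 1). The three constraints turn out to behave differently. Assuming P$\neq$NP, the hardness of sort$(U,V)$ needs holes in both lists, and that of keysorting needs no holes at all. The constraint sort$(U,V,P)$ needs holes in $U$ or in $P$ when $P$ lists ranks, and none when $P$ lists indices. We also find exact thresholds on domain sizes (Theorem 2) and answer the question on bounds consistency (Theorem 3).

Section 2 contains the definitions. Section 3 encodes a satisfiability problem by arrangements of items, and Section 4 turns this encoding into domains. Section 5 presents the algorithms. The theorems are stated and proved in Section 6, and Section 7 concludes.

## 2 Constraints, domain types and consistency

We write $[l..r]$ for the set of integers between $l$ and $r$. The domain $Dom(w)$ of an integer variable $w$ is non-empty and is given as a union of intervals. The gaps between these intervals are its *holes*. A *support* of a constraint is a satisfying assignment that takes all its values in the domains.

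Let $U=(u_1,\dots,u_n)$, $V=(v_1,\dots,v_n)$ and $P=(p_1,\dots,p_n)$. The subscripts of $U$ are called *items*, and those of $V$ *positions*. The domains in $P$ are subsets of $[1..n]$. Those in $U$ and $V$ are subsets of $[1..N]$, where $N\ge n$ is part of the instance.

- **sort$(U,V)$** holds if $V$ is the non-decreasing rearrangement of $U$.
- **sort$(U,V,P)$** holds if $V$ is non-decreasing and $P$ is a permutation linking $U$ to $V$. The link can be read in two ways. With **ranks**, $v_{p_i}=u_i$ for each item $i$. With **indices**, $v_t=u_{p_t}$ for each position $t$, as in MiniZinc's `arg_sort`. The definition in [13] allows either reading, and we treat both.
- **keysorting$(U,V,Keys,P)$** is defined likewise, but each $u_i$ and $v_t$ is an $h$-tuple, with one domain per component. The first $Keys$ components form the key. The keys in $V$ must be lexicographically non-decreasing. The sorting must be *stable*: items with equal keys appear in increasing order. The integers $h\ge Keys\ge1$ are constants.

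A list has one of the following *types*, which apply to every component in the case of tuples:

- *fixed*: all its domains are singletons;
- *free*: all its domains are $[1..N]$, or $[1..n]$ for $P$;
- *interval*: all its domains are intervals;
- *arbitrary*: there is no condition.

Types are ordered by generality. Fixed and free are incomparable, both are below interval, and interval is below arbitrary. Triples of types are written in the order $(U,V,P)$.

**Remark 1.** The two readings give equivalent problems when $P$ is fixed, free or arbitrary, since the allowed item–position pairs can be listed by item or by position. When $P$ is free, sort$(U,V,P)$ has a support if and only if sort$(U,V)$ does. The same holds for keysorting with $h=1$.

The consistency notions are those of [13]. *Domain consistency* requires every value of every domain to extend to a support. *Bounds$(\mathbb D)$ consistency* requires this only of the least and greatest value of each domain. For *bounds$(\mathbb Z)$ consistency*, the extension of these values may use any integers between the bounds of the other variables. For *bounds$(\mathbb R)$ consistency* it may use real numbers, $P$ remaining a permutation. *Enforcing* a property means computing the largest subdomains that have it, or failing if there are none.

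## 3 Links between sortedness, arrangements and One-In-Three 3SAT

All our reductions start from the following NP-complete problem [14], [5, problem LO4].

**Positive One-In-Three 3SAT**

**Instance:** A list $H$ of clauses, each made of three distinct unnegated variables among $x_1,\dots,x_m$.

**Question:** Is there an assignment making exactly one variable true in each clause?

We call $H$ *satisfiable* if the answer is yes. Write the list of clauses twice, and let $H_1,\dots,H_k$ be the result. Number the occurrences of variables from $1$ to $3k$, so that $H_c$ contains the occurrences $3c-2,3c-1,3c$ in increasing order of their variables. Occurrence $o$ belongs to the clause $H_{c(o)}$ and to the variable $x_{j(o)}$. Let $X_j$ be the set of occurrences of $x_j$, always listed in increasing order.

A set $T$ of occurrences is called:

- *exact* if it has exactly one element in each clause;
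- *uniform* if each $T\cap X_j$ is either empty or equal to $X_j$;
- *initial* (respectively *final*) if each $T\cap X_j$ is an initial (respectively final) segment of $X_j$, possibly empty.

Thus $H$ is satisfiable if and only if an exact uniform set exists. Doubling the formula allows us to relax uniformity.

**Claim 1.** *A set $T$ is exact and uniform in each of the following cases:*

*a) $T$ is exact and initial;*

*b) $T$ is final, has at least one element in each clause of the first copy, and has at most one in each clause of the second copy.*

**Proof.** Let $t_j$ and $t'_j$ count the elements of $T\cap X_j$ in the first and second copy. Each copy contains half of $X_j$. In case b) we therefore have $t_j\le t'_j$, with equality only if $T\cap X_j$ is empty or equal to $X_j$. We also have $\sum_j t_j\ge k/2\ge\sum_j t'_j$. Hence all these inequalities are equalities, and $T$ is exact and uniform. In case a), $t_j\ge t'_j$ with the same equality cases, and both sums equal $k/2$. ∎

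We create two items $a_o,b_o$ for each occurrence $o$, and items $s_0,\dots,s_m$. Then $n=6k+m+1$. From left to right, the $n$ positions are named
$$L_1,\dots,L_k,\quad S_0,\ (M_o)_{o\in X_1},\ S_1,\ \dots,\ (M_o)_{o\in X_m},\ S_m,\quad R_k,R'_k,\dots,R_1,R'_1 .$$
The positions from $S_0$ to $S_m$ form the *middle*. An *arrangement* is a bijection from items to positions.

An exact uniform set $T$ defines a *standard arrangement*:

- $s_j$ is placed at $S_j$;
- for $o\in T$, $a_o$ is placed at $L_{c(o)}$ and $b_o$ at $M_o$;
- for $o\notin T$, $a_o$ is placed at $M_o$ and $b_o$ at $R_{c(o)}$ or $R'_{c(o)}$, the smaller of the two such occurrences in the clause using $R_{c(o)}$.

**Example.** Let $H$ be the single clause $(x_1,x_2,x_3)$. Then $k=2$, $X_1=\{1,4\}$, $X_2=\{2,5\}$ and $X_3=\{3,6\}$. The standard arrangement for $T=X_1$ is
$$a_1\,a_4\ \mid\ s_0\,b_1\,b_4\,s_1\,a_2\,a_5\,s_2\,a_3\,a_6\,s_3\ \mid\ b_5\,b_6\,b_2\,b_3 .$$

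We give two ways to force an arrangement to encode a solution. Like the unit graphs of [13], both use the order on $V$ to make certain placements incompatible.

The *first numbering* lists the items as
$$s_0,\ (b_o)_{o\in X_1},\ (a_o)_{o\in X_1},\ s_1,\ \dots,\ (b_o)_{o\in X_m},\ (a_o)_{o\in X_m},\ s_m .$$
Each item receives a *window* of positions:
$$W(s_j)=\{S_j\},\qquad W(a_o)=[L_{c(o)}..M_o],\qquad W(b_o)=[M_o..R'_{c(o)}].$$

**Claim 2.** *Suppose that an arrangement places each item in its window, and that the items in the middle increase for the first numbering. Then $H$ is satisfiable.*

**Proof.** Let $X_j=\{o_1<\dots<o_r\}$. The positions $M_{o_1},\dots,M_{o_r}$ hold items numbered between $s_{j-1}$ and $s_j$. For some $q$, they therefore hold $q$ items $b_o$ followed by $r-q$ items $a_o$. In each of the two groups, the subscripts belong to $X_j$ and increase.

The window of $b_o$ starts at $M_o$. So if $q>0$, the item at $M_{o_q}$ has subscript at most $o_q$, and the first group is $b_{o_1},\dots,b_{o_q}$. The window of $a_o$ ends at $M_o$. So if $q<r$, the item at $M_{o_{q+1}}$ has subscript at least $o_{q+1}$, and the second group is $a_{o_{q+1}},\dots,a_{o_r}$.

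Hence each $M_o$ holds $a_o$ or $b_o$, and the set $T=\{o\mid M_o\text{ holds }b_o\}$ is initial. The items outside the middle are the $a_o$ with $o\in T$ and the $b_o$ with $o\notin T$.

Let $\tau_c=|T\cap[1..3c]|$. The first $c$ positions lie only in windows of items $a_o$ with $o\le3c$, so $\tau_c\ge c$. The last $2c$ positions lie only in windows of items $b_o$ with $o\le 3c$, so $3c-\tau_c\ge2c$. Thus $\tau_c=c$ for all $c\le k$, which means that $T$ is exact. Claim 1a applies. ∎

The *second numbering* lists the items as $a_1,b_1,\dots,a_{3k},b_{3k},s_0,\dots,s_m$. Each item receives a *range* of values:
$$K(s_j)=\{2j+1\},\qquad K(a_o)=[1..2j(o)],\qquad K(b_o)=[2j(o)+1..2m+k+1].$$
We say that $S_j$ *accepts* $s_j$, that $M_o$ accepts $a_o$ and $b_o$, and that $L_c,R_c,R'_c$ accept the six items $a_o,b_o$ with $c(o)=c$. Each position accepts an interval of the second numbering.

**Claim 3.** *Suppose that each position of an arrangement accepts its item. Suppose also that the items can be given real values, between the bounds of their ranges, that are non-decreasing from left to right. Then $H$ is satisfiable.*

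**Proof.** The values before $S_0$ are at most $1$, so only items $a_o$ are placed there. The values after $S_m$ are at least $2m+1$, so only items $b_o$ are placed there. Let $T=\{o\mid M_o\text{ holds }b_o\}$. Then $o\in T$ if and only if $a_o$ is at $L_{c(o)}$, so $T$ is exact.

If $o<o'$ belong to $X_j$ and $o\in T$, the value at $M_{o'}$ is at least $2j+1$. Hence $o'\in T$. Thus $T$ is final, and Claim 1b applies. ∎

## 4 The constructions are polynomial transformations

We call a constraint *hard* for a class of domains if testing for a support is NP-hard on this class. In this section keysorting has $h=Keys=1$ unless otherwise stated. We take $N$ to be the maximum of $n$ and of the values used. All the constructions take polynomial time.

For Claims 4 and 5, items are identified with their first numbers. Define the *level* $\ell(t)$ of a position $t$ to be $c$ for $L_c$, $k+1$ in the middle, and $2k+2-c$ for $R_c$ and $R'_c$. Levels are non-decreasing from left to right. Put
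$$Y(s_j)=\{k+1\},\qquad Y(a_o)=\{c(o),\,k+1\},\qquad Y(b_o)=\{k+1,\,2k+2-c(o)\}.$$
The definitions give the following property.

(∗) *A standard arrangement places each item $i$ in $W(i)$, at a level belonging to $Y(i)$. Items at the same level appear in increasing order.*

**Claim 4.** *With ranks, keysorting is hard for the types (free, fixed, interval) and (interval, free, interval).*

**Proof.** Let $Dom(p_i)=W(i)$. In the first case, fix $v_t=\ell(t)$. In the second, let $Dom(u_i)=[\min Y(i)..\max Y(i)]$. If $H$ is satisfiable, a standard arrangement with the levels as values is a support, by (∗).

Conversely, every support has the value $k+1$ at $S_0$ and $S_m$, and hence throughout the middle. By stability the items in the middle increase, and Claim 2 applies. This argument is also valid for real values. ∎

**Claim 5.** *The following are hard with at most two values in each domain of $U$:*

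*a) sort$(U,V,P)$ with ranks, for the types (arbitrary, free, interval);*

*b) sort$(U,V)$, with pairwise disjoint domains in $U$ and at most three values in each domain of $V$;*

*c) sort$(U,V)$, with at most two values in each domain of $V$.*

**Proof.** Let $Dom(u_i)=\{ny+i\mid y\in Y(i)\}$. These sets are pairwise disjoint.

For a), let $Dom(p_i)=W(i)$. In a support, the values in the middle lie between those of $s_0$ and $s_m$, which are $n(k+1)+1$ and $n(k+1)+n$. An item $i$ in the middle therefore has the value $n(k+1)+i$. So these items increase, and Claim 2 applies.

For b), define the *candidates* of each position. They are $s_j$ for $S_j$, the items $a_o,b_o$ for $M_o$, the three items $a_o$ with $c(o)=c$ for $L_c$, and the three items $b_o$ with $c(o)=c$ for $R_c$ and $R'_c$. Let
$$Dom(v_t)=\{n\ell(t)+i\mid i\text{ is a candidate of }t\}.$$
For c), take the same domains and replace every value $ny+i$ with $y\ne k+1$ by $ny+1$. In both cases, $Dom(v_t)$ meets only the domains of the candidates of $t$. A support thus yields an arrangement that respects the windows. Its middle increases as in a), so Claim 2 applies.

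Conversely, take a standard arrangement and give the item $i$ at position $t$ the value $n\ell(t)+i$, with the above replacement in case c). By (∗), this is a support in all three cases. ∎

**Claim 6.** *a) With indices, sort$(U,V,P)$ and keysorting are hard for the types (interval, free, interval).*

*b) With $h=Keys=2$, keysorting is hard for the types (interval, interval, free).*

**Proof.** Use the second numbering. For a), let $Dom(u_i)=K(i)$, and let $Dom(p_t)$ be the set of items accepted by $t$. If either constraint has a support, even with real values, then $H$ is satisfiable by Claim 3.

Conversely, take a standard arrangement and assign the following values:

- $1$ at each $L_c$;
- $2j+1$ at $S_j$;
- $2j(o)$ at $M_o$ if it holds $a_o$, and $2j(o)+1$ otherwise;
- $2m+k+2-c$ at $R_c$ and $R'_c$.

These values lie in the ranges, and they are non-decreasing because $T$ is uniform. Items with equal values appear by increasing occurrence, possibly followed by one item $s_j$. The sorting is therefore stable.

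For b), give $a_o$ and $b_o$ the domains $K(a_o)\times\{o\}$ and $K(b_o)\times\{o\}$, and give $s_j$ the domain $K(s_j)\times\{3k+1\}$. The first component of each $v_t$ has domain $[1..N]$. The second has domain $\{o\}$ at $M_o$, $\{3k+1\}$ at $S_j$, and $[3c-2..3c]$ at $L_c,R_c,R'_c$.

In a support, the items $s_j$ fill the positions $S_j$, and sortedness puts them in order. Every position then accepts its item, and Claim 3 applies to the first components. Conversely, use the values listed above as first components. The pairs of a standard arrangement are then strictly increasing. ∎

The next case needs a different layout.

**Claim 7.** *With indices, keysorting is hard for the types (free, interval, interval).*

**Proof.** For $j=1,\dots,m$ in turn, with $X_j=\{o_1<\dots<o_r\}$, create the consecutive items
$$w_{j,0},\ z_{o_1},\ w_{j,1},\ \dots,\ z_{o_r},\ w_{j,r}.$$
For $o=1,\dots,3k$ in turn, create two consecutive positions. They are $Z_o,M_o$ in this order if $o$ is in the first copy, and $M_o,Z_o$ otherwise. End with positions $E_1,\dots,E_m$.

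The $P$-domain of $Z_o$ is $\{z_o\}$, that of $M_o$ is $[z_o-1..z_o+1]$, and that of $E_j$ consists of all the items created for $x_j$. The six positions of $H_c$ have the $V$-domain $[3c..3c+2]$ in the first copy, and $[3c..3c+1]$ in the second. The $V$-domain of $E_j$ is $\{3k+2+j\}$.

Given a permutation within the $P$-domains, let $T=\{o\mid M_o\text{ holds }z_o+1\}$. This set is final: if $M_{o_q}$ holds $w_{j,q}$ and $q<r$, then $M_{o_{q+1}}$ must hold $w_{j,q+1}$. Moreover, every uniform set arises in this way, with $E_j$ taking the unused item of $x_j$.

Call two consecutive positions a *descent* if their items decrease. Stability requires the value to increase strictly at each descent. The $V$-domains of different clauses and of the $E_j$ are disjoint and in increasing order. So the permutation extends to a support if and only if each clause contains at most two descents in the first copy, and at most one in the second.

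The variables of a clause increase, so a descent within a clause can only be the pair of positions of one occurrence $o$. In the first copy this pair is a descent exactly when $o\notin T$, and in the second exactly when $o\in T$. The condition on descents is thus the hypothesis of Claim 1b. Hence a support exists if and only if $H$ is satisfiable. ∎

Finally, the long intervals of Claim 4 can be cut into short ones.

**Claim 8.** *With ranks, keysorting is hard for the types (interval, fixed, interval), even with at most three values in each domain of $U$.*

**Proof.** Start from the instance of Claim 4 with $V$ fixed. Let $[f_i..g_i]$ be the set of levels met by $W(i)$. Replace item $i$ by *copies* $e_{i,y}$, for $f_i\le y\le g_i$. Add *separators* $z_{i,y}$, for $0\le i\le n$ and $1\le y\le2k$. Number the new items group by group, in the order
$$z_{0,*},\ e_{1,*},\ z_{1,*},\ \dots,\ e_{n,*},\ z_{n,*}.$$

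The old positions of level $y$ get the value $2y$. Between levels $y$ and $y+1$, insert a block of positions with value $2y+1$. It has one position for each of $z_{0,y},\dots,z_{n,y}$, in this order, and each separator is fixed to its position and value. If $f_i\le y<g_i$, the block also has a position $\rho_{i,y}$ between those of $z_{i-1,y}$ and $z_{i,y}$.

The $U$-domain of $e_{i,y}$ is $[2y-1..2y+1]$. Its $P$-domain starts at $\rho_{i,y-1}$, or at the old position $\min W(i)$ if $y=f_i$. It ends at $\rho_{i,y}$, or at the old position $\max W(i)$ if $y=g_i$. The old positions in this interval are exactly those of $W(i)$ at level $y$.

In a new support, stability forces each of the $g_i-f_i$ positions $\rho_{i,y}$ to hold a copy of $i$. Exactly one copy of $i$ is then at an old position, and this position is in $W(i)$. Copies of different items are ordered like the items, so we obtain an old support.

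Conversely, suppose that an old support places $i$ at level $y$. Put $e_{i,y}$ in its place. Put $e_{i,y'}$ at $\rho_{i,y'}$ for $y'<y$, and at $\rho_{i,y'-1}$ for $y'>y$. This gives a new support. ∎

## 5 Tractable cases

**Claim 9.** *For sort$(U,V,P)$ and keysorting, the support test is polynomial if $P$ is fixed, if $U$ is fixed, or if two lists are free. For sort$(U,V,P)$, it is also polynomial if $V$ is fixed or if $U$ is free.*

**Proof.** If $P$ is fixed, check that it is a permutation and intersect the domains that it links, rejecting if an intersection is empty. From left to right, choose the least available key that is at least the previous one, and strictly greater when stability requires it. For tuples, this key is found by trying each length of common prefix with the previous key. This greedy choice succeeds whenever a support exists.

If $U$ is fixed, then $V$ is determined, and for keysorting so is $P$. With $V$ known, sort$(U,V,P)$ is a bipartite perfect matching problem.

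If $V$ and $P$ are free, a support always exists. If $U$ and $P$ are free, it suffices to find a sorted $V$, which is done greedily. If $U$ and $V$ are free, it suffices to find a permutation by matching, since $N\ge n$ provides distinct keys. For sort$(U,V,P)$ with only $U$ free, these last two searches are independent. ∎

To *normalize* a sequence of intervals $[l_t..r_t]$, replace $l_t$ by $\max_{s\le t}l_s$ and $r_t$ by $\min_{s\ge t}r_s$. No non-decreasing choice of values is lost, so we reject if an interval becomes empty. The following observation underlies the matching approach of Mehlhorn and Thiel [11].

(∗∗) *If the intervals are normalized and $y_t\in[l_t..r_t]$ for all $t$, the same holds after sorting the $y_t$.*

Indeed, $y_1,\dots,y_t$ are at most $r_t$, while $y_t$ and all the later terms are at least $l_t$. So the $t$-th smallest term lies in $[l_t..r_t]$.

**Claim 10.** *The support test is polynomial for:*

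*a) sort$(U,V)$ with $V$ of type interval;*

*b) keysorting with indices, $V$ fixed and $P$ of type interval, provided that $h=Keys$ or $U$ is free.*

**Proof.** For a), normalize the domains of $V$, and join $i$ to $t$ when $Dom(u_i)$ meets $Dom(v_t)$. A support gives a perfect matching. Conversely, given a perfect matching, choose a common value on each of its edges and apply (∗∗).

For b), check that the keys of $V$ are sorted, and split the positions into blocks of equal keys. The $p_t$ must increase in each block, so normalize their domains block by block. Join $i$ to $t$ when $i\in Dom(p_t)$ and the tuple $v_t$ is in $Dom(u_i)$. A support gives a perfect matching.

Conversely, take a perfect matching and sort the items of each block. The first adjacency condition is preserved by (∗∗). The second is preserved because, under our hypothesis, it depends only on $i$ and the block of $t$. ∎

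In the rest of this section $P$ is read as ranks. We write $Dom(u_i)=[\alpha_i..\beta_i]$ and $Dom(p_i)=[\gamma_i..\delta_i]$.

**Claim 11.** *With ranks and interval domains, the support test for sort$(U,V,P)$ takes $O(n\log n)$ time.*

**Proof.** Normalize the domains $[l_t..r_t]$ of $V$. Item $i$ can only use positions $t$ with $l_t\le\beta_i$ and $\alpha_i\le r_t$. These form an interval, found by binary search. Intersect $[\gamma_i..\delta_i]$ with it, and reject if the result is empty.

Write $i\prec i'$ if $\beta_i<\alpha_{i'}$. This relation is transitive. We show that a support exists if and only if some permutation $p$ within the reduced domains has $p_i<p_{i'}$ whenever $i\prec i'$.

Necessity is clear. For sufficiency, let $\sigma=p^{-1}$ and put
$$v_t=u_{\sigma(t)}=\max(l_t,\alpha_{\sigma(1)},\dots,\alpha_{\sigma(t)}).$$
This sequence is non-decreasing and respects the lower bounds. It is at most $r_t$, since $\alpha_{\sigma(s)}\le r_s\le r_t$ for $s\le t$. It is at most $\beta_{\sigma(t)}$, since $l_t\le\beta_{\sigma(t)}$ and $\sigma(t)\not\prec\sigma(s)$ for $s\le t$.

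It remains to schedule unit jobs with time windows and precedences. We use the classical tightening of windows [10], see also [2]. Let $\gamma'_i$ be the maximum of $\gamma$ over $i$ and its predecessors, and $\delta'_i$ the minimum of $\delta$ over $i$ and its successors. Every permutation of the required kind has $p_i\in[\gamma'_i..\delta'_i]$ for all $i$.

Conversely, take any permutation within these windows. If $i\prec i'$ and $p_i>p_{i'}$, then
$$\gamma'_i\le\gamma'_{i'}\le p_{i'}<p_i\le\delta'_i\le\delta'_{i'},$$
so $p_i$ and $p_{i'}$ may be exchanged. An exchange strictly increases $\sum_i\alpha_ip_i$. After finitely many exchanges, all the precedences hold.

We thus only have to test whether the intervals $[\gamma'_i..\delta'_i]$ have distinct representatives. They are computed by sorting, prefix maxima and suffix minima. The test is Glover's rule [6]: scan the positions, giving each to the available item whose interval ends first. With a heap, the total time is $O(n\log n)$. ∎

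Holes in $V$ invalidate this argument, but the problem remains tractable. The next two proofs express it by conditions closed under componentwise minimum. Such conditions can be solved by raising lower bounds, as in Jeavons and Cooper [9].

**Claim 12.** *With ranks, the support test for sort$(U,V,P)$ is polynomial for the types (interval, arbitrary, interval).*

**Proof.** Let $y_1\le\dots\le y_n$ be values in the domains of $V$, and put $y_0=-\infty$ and $y_{n+1}=+\infty$. Say that item $i$ is

- *after* $s$, for $0\le s\le n$, if $\gamma_i>s$ or $\alpha_i>y_s$;
- *before* $t$, for $1\le t\le n+1$, if $\delta_i<t$ or $\beta_i<y_t$.

The first property passes to smaller $s$, and the second to larger $t$. Let $s(i)$ be the largest $s$ and $t(i)$ the smallest $t$ for which they hold. Item $i$ can occupy exactly the positions strictly between $s(i)$ and $t(i)$.

Let $C_{s,t}(y)$ count the items that are after $s$ and before $t$. Then $y$ extends to a support if and only if
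$$C_{s,t}(y)\le t-s-1\qquad\text{for all }0\le s<t\le n+1.\tag{1}$$
Necessity is clear. Conversely, (1) for the pair $(s(i),s(i)+1)$ shows that item $i$ has a non-empty interval of possible positions. Condition (1) then says that no interval of positions contains more of these intervals than it has elements. Apply this to each maximal interval in the union of the possible positions of a set of items. This gives Hall's condition [8], and hence a perfect matching.

The algorithm starts with $y_t=\min Dom(v_t)$ for all $t$. To *raise $y_t$ to $z$* means to replace it by the least value of $Dom(v_t)$ that is at least $z$, and to reject if there is none. Repeat the following steps.

1. For $t=2,\dots,n$, if $y_t<y_{t-1}$, raise $y_t$ to $y_{t-1}$.
2. If (1) holds, accept. Otherwise take a violated pair $(s,t)$. Reject if $s=0$ or if no $\alpha_i$ exceeds $y_s$. Else raise $y_s$ to the least $\alpha_i$ that exceeds it.

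We show that $y\le y^*$ holds throughout, for the $V$-part $y^*$ of any support. Step 1 clearly preserves this. In step 2 we have $C_{s,t}(y)>C_{s,t}(y^*)$, so some item $i$ is counted for $y$ but not for $y^*$. As $y_t\le y^*_t$, this item is still before $t$ for $y^*$. Hence it is no longer after $s$, which gives $s\ge1$ and $y_s<\alpha_i\le y^*_s$. So the invariant is preserved, and the algorithm never rejects when a support exists.

Each raise in step 2 makes some $y_s$ reach or pass a new $\alpha_i$. There are thus at most $n^2+1$ rounds, each of polynomial cost. ∎

**Claim 13.** *With ranks, $h=1$ and interval domains, the support test for keysorting is polynomial if each domain of $U$ has at most two values.*

**Proof.** Delete the values that belong to no domain of $U$, rejecting if a domain becomes empty. Renumber the other values consecutively from $1$. All the domains remain intervals, and the values are at most $2n$.

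Stable sorting orders the items by their *codes* $nu_i+i$. Let $\lambda_i=n\alpha_i+i$. Item $i$ is either *low*, with code $\lambda_i$, or *high*, with code $\lambda_i+n$. For $0\le w\le2n^2+2n$, let $\Lambda(w)$ count the items with $\lambda_i\le w$, and let the unknown $G(w)$ count the low ones among them.

The assignments of $U$ correspond exactly to the integer functions $G$ with $G(0)=0$ and the following increments. The difference $G(w)-G(w-1)$ is $0$ if $w$ is not a $\lambda_i$. It is $1$ if $w=\lambda_i$ and $\alpha_i=\beta_i$, and it is $0$ or $1$ otherwise.

For $w\ge n$, the number of codes that are at most $w$ is
$$F(w)=G(w)-G(w-n)+\Lambda(w-n).$$
The condition $v_t\in[l_t..r_t]$ becomes $F(nl_t)\le t-1$ and $F(nr_t+n)\ge t$.

Now let $w=\lambda_i$. The rank $p_i$ equals $F(w-1)+1$ if $i$ is low, and $F(w+n)$ if $i$ is high. In both cases $F(w-1)+1\le p_i\le F(w+n)$. Hence $\gamma_i\le p_i\le\delta_i$ is equivalent to four conditions:

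- $F(w-1)+1\le\delta_i$;
- $F(w+n)\ge\gamma_i$;
- $i$ is high or $F(w-1)+1\ge\gamma_i$;
- $i$ is low or $F(w+n)\le\delta_i$.

The last two can be written as
$$G(w-1)\ge\min\{G(w),\ G(w-1-n)-\Lambda(w-1-n)+\gamma_i-1\},$$
$$G(w)\ge\min\{G(w-1)+1,\ G(w+n)+\Lambda(w)-\delta_i\}.$$
All the other conditions, except $G(0)=0$, bound a difference of two values of $G$. So every inequality has the form $G(x)\ge\min\{G(y)+\kappa,\,G(z)+\kappa'\}$ with constants $\kappa,\kappa'$, possibly with two identical terms.

Start with $G=0$. While an inequality is violated, increase its left side to the value of its right side. Reject if $G(0)>0$ or if some value exceeds $n$. The right sides are non-decreasing in $G$, so $G$ stays below every solution. After $O(n^3)$ increases, we have either found a solution or correctly rejected. ∎

## 6 Complexity of sortedness constraints

**Theorem 1.** *Choose one of the three constraints, a reading of $P$, and a type for each list. Testing for a support is NP-complete if, in some row of the table that applies to the constraint, each chosen type is equal to or above the type shown. In every other case the test is polynomial. For sort$(U,V)$, the last column is ignored.*

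| Row | Constraint | Reading | $U$ | $V$ | $P$ |
|---|---|---|---|---|---|
| 1 | all three | either | arbitrary | arbitrary | free |
| 2 | sort$(U,V,P)$ | ranks | arbitrary | free | interval |
| 3 | sort$(U,V,P)$ | ranks | interval | free | arbitrary |
| 4 | sort$(U,V,P)$ | indices | interval | free | interval |
| 5 | keysorting | either | interval | free | interval |
| 6 | keysorting | ranks | free | fixed | interval |
| 7 | keysorting | indices | free | fixed | arbitrary |
| 8 | keysorting | indices | free | interval | interval |
| 9 | keysorting, $Keys\ge2$ | either | interval | interval | free |
| 10 | keysorting, $h>Keys$ | either | interval | fixed | free |

The hardness in row 1 is Rusu's theorem [13].

**Proof.** All the problems are in NP. Hardness is obtained as follows.

- Rows 1 and 2 follow from Claim 5 and Remark 1.
- Rows 4, 5, 6 and 9 follow from Claims 4 and 6, and row 8 from Claim 7.
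- Rows 3 and 7 follow from rows 4 and 6 by Remark 1.
- For row 10, take the instance of Claim 4 with $V$ fixed, and make $P$ free. Add a non-key component, with domain $W(i)$ in $u_i$ and $\{t\}$ in $v_t$. This component imposes the windows again.

For larger $h$ or $Keys$, add components with domain $[1..N]$ in a free list and $\{1\}$ in the others. No row has both $U$ and $V$ free, so the new components all take the value $1$ and change nothing.

Suppose now that the chosen types are not equal to or above any applicable row.

*The constraint sort$(U,V)$.* One of the two lists has only interval domains. Use Claim 10a, or Claim 12 with $P$ free.

*The constraint sort$(U,V,P)$.* If $P$ is free, we are in the previous case. Otherwise Claim 9 applies, unless $U$ and $P$ are at least interval and $V$ is at least free. In that situation, rows 2 to 4 leave only the reading by ranks, with $U$ and $P$ of type interval. This is Claim 12.

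*The constraint keysorting.* By Claim 9, we may assume that $U$ and $P$ are at least free and that at most one of the three chosen types is free.

First let $P$ be free. Then $U$ is at least interval and $V$ is at least fixed, so row 10 forces $h=Keys$. If $V$ is fixed, use Claim 10b and Remark 1. Otherwise row 9 forces $h=1$, and we are back to sort$(U,V)$.

Now let $P$ be at least interval. If $V$ were free, $U$ would be at least interval, which row 5 excludes. So $V$ is at least fixed. Rows 6 to 8 leave only the reading by indices, with $V$ fixed and $P$ of type interval. By row 10, $h=Keys$ or $U$ is free. This is Claim 10b. ∎

**Theorem 2.** *Suppose that the domains in $U$ have at most $d_U$ values.*

*a) Suppose also that those in $V$ have at most $d_V$ values. The support test for sort$(U,V)$ is NP-complete if $d_U\ge2$ and $d_V\ge2$, and polynomial otherwise.*

*b) If, in addition, the domains in $U$ are pairwise disjoint, this test is NP-complete if $d_U\ge2$ and $d_V\ge3$, and polynomial otherwise.*

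*c) For keysorting with ranks, $h=1$ and interval domains, the test is NP-complete if $d_U\ge3$, and polynomial otherwise.*

**Proof.** Hardness is given by Claims 5 and 8. The cases $d_U=1$ and $d_V=1$ are covered by Theorem 1, and the polynomial part of c) is Claim 13.

There remains b) with $d_V=2$. A support amounts to choosing non-decreasing values for $V$, each in some domain of $U$ and no two in the same one. These are unary and binary conditions on variables with at most two values. They form an instance of 2SAT. ∎

In every NP-complete case above, enforcing domain or bounds$(\mathbb D)$ consistency is NP-hard, because it fails exactly when there is no support. We finish with the weaker levels, and with the positive results on propagation.

**Theorem 3.**

*a) Enforcing bounds$(\mathbb Z)$ or bounds$(\mathbb R)$ consistency is NP-hard for keysorting, with either reading and for all $h\ge Keys\ge1$. The same holds for sort$(U,V,P)$ with indices.*

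*b) For sort$(U,V,P)$ with ranks, both properties can be enforced on all $3n$ variables in polynomial time. On interval domains, the time is $O(n^2\log^2n)$.*

*c) Domain consistency can be enforced in polynomial time for sort$(U,V)$ if $U$ or $V$ has interval domains. The same holds for sort$(U,V,P)$ with ranks if both $U$ and $P$ have interval domains.*

**Proof.** a) The instances built for rows 4 and 5 have interval domains. If $H$ is satisfiable, they have a support, so enforcing does not fail. Otherwise, the proofs of Claims 4 and 6 show that they have no solution even with real values. Enforcing then fails.

b) Applying one non-decreasing map to all the values of $U$ and $V$ preserves the relation sort$(U,V,P)$. With the floor function, this shows that the two consistency properties coincide.

On interval domains, it suffices to compute the least and greatest value of each variable over all supports. Round each value of $U$ and $V$ down to the nearest left endpoint of a domain in $U$ or $V$. This maps supports to supports. So the least value of such a variable is one of these $2n$ endpoints, and symmetrically the greatest is a right endpoint. A variable of $P$ has at most $n$ values.

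Each of the $6n$ bounds is therefore found by binary search. A step truncates one domain and applies Claim 11, and there are $O(\log n)$ steps per bound.

If the domains have holes, apply this procedure to the smallest intervals containing them, and trim the domains. Repeat if a computed bound falls in a hole. That hole then disappears, so the number of repetitions is at most the number of holes.

c) Fixing a variable preserves the hypotheses of Claims 10a and 12, so any single value can be tested in polynomial time. Cut $[1..N]$ into polynomially many segments, each contained in or disjoint from every domain of $U$ and $V$. Collapsing a segment onto any one of its values maps supports to supports. Hence it suffices to make one test per segment for each variable of $U$ and $V$, and one per value for each variable of $P$. ∎

## 7 Conclusion

We have classified the support test for the three sortedness constraints over fixed, free, interval and arbitrary domains. The question of [13] on bounds$(\mathbb Z)$ and bounds$(\mathbb R)$ consistency is answered: both are NP-hard to enforce for keysorting, whereas for sort$(U,V,P)$ they are polynomial with ranks and NP-hard with indices. The direction of the permutation and the stability requirement thus both affect how much a solver can prune. We have not tried to optimize the bound in Theorem 3b. It would be useful, for instance in solvers such as Gecode [7], to approach the $O(n\log n)$ time known for sort$(U,V)$.
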